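# Convergence of Turbo Gradient Reconstruction over MIMO Multiple Access Channels

Claude

*Autonomous unpublished manuscript*

**Abstract**—Jeon, Amiri, and Lee reconstruct sparse gradients at a multi-antenna server by alternating between multiple-input multiple-output (MIMO) detection and per-device compressed sensing. All devices in their scheme use the same measurement matrix. We ask when this turbo loop converges, and we answer the question at high signal-to-noise ratio (SNR). At every finite size, the loop is stable exactly when one explicit symmetric matrix is positive definite. A single coordinate selected by all devices can violate this condition, and iterating can then turn an error at the noise level into an error of constant size. For Gaussian measurement matrices, the criterion reduces to a semidefinite program whose size depends only on the number of devices. For large Gaussian channels with $K$ devices, $U$ antennas, sparsity $S$, and $M$ channel uses, the load threshold for stability under all supports is $K/U=(\sqrt2-1)^2/(1-\sqrt2S/M)^2$. We also determine the exact amount of damping that a channel requires, and we prove that orthogonal sign scrambling makes damping unnecessary.

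**Index Terms**—Federated learning, gradient reconstruction, compressed sensing, turbo receiver, convergence analysis.

## I. Introduction

In wireless federated learning, devices repeatedly send high-dimensional gradients to a parameter server (PS). A common way to shorten these transmissions is to keep the largest entries of each gradient and multiply the result by a random matrix [2]. When the channel itself adds the gradients, all devices need to use the same matrix.

Jeon, Amiri, and Lee [1] keep this common matrix but let a multi-antenna PS recover every gradient. Their receiver has two modules that exchange extrinsic means and variances. Module A separates the devices, and Module B exploits the sparsity of each gradient. They report that accuracy improves with the number of exchanges, although their error analysis covers only one exchange. Module B treats residual interference as white noise. With a common matrix, however, an error in coordinate $n$ of one device points along the column that every other device uses for coordinate $n$. A device that also selected $n$ accepts this interference as signal and feeds it back.

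Several lines of work address related iterations. State evolution describes turbo-type algorithms for rotationally invariant matrices [3], [4], an assumption that fails for the Kronecker structure of [1]. Stability has been studied for Gaussian turbo decoding [5] and for damped approximate message passing [6], [7]. Two results are closest to ours. First, linear parallel interference cancellation has the load threshold $(\sqrt2-1)^2$ [8], which also appears in Gaussian message-passing detection [9]. These receivers have no compressed sensing stage. Second, Nilsson, Åkerman, and Giselsson [10] determine the parameters for which two-step-size Douglas–Rachford splitting converges on *every* convex problem. For the linearized receiver, their theorem guarantees convergence when the damping factor is below $2S/M$. It does not decide any individual instance above that level, and the undamped receiver of [1] lies above it.

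In this work, we decide convergence instance by instance. The contributions are as follows:

- We prove that the linearized loop can lose stability only through a real eigenvalue at $-1$. This gives a necessary and sufficient condition for arbitrary channels, measurement matrices, supports, and damping factors (Theorem 1). The condition also governs the nonlinear receiver at high SNR (Theorem 2).
- We show that instability can destroy the estimate. Starting from its usual initialization, the receiver can move from an error of order $\sigma$ to an error of order one in $O(\log(1/\sigma))$ iterations, where $\sigma$ is the noise level (Theorem 3).
- We evaluate the criterion for Gaussian measurement matrices with arbitrary support overlaps (Theorem 4), and we derive explicit thresholds for Gaussian channels (Theorem 5). The threshold of [8] is the limit $S/M\to0$.
- We give two remedies: the exact damping range for each channel (Corollary 1), and a sign scrambler that stabilizes the undamped loop for any supports (Theorem 6).

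*Notation:* Vectors $x_1,\dots,x_K\in\mathbb R^M$ are stacked as $x\in\mathbb R^K\otimes\mathbb R^M$, and a $K\times K$ matrix $Q$ acts on $x$ as $Q\otimes I_M$. We write $Q_J$ for a principal submatrix and $Q^{\rm off}=Q-\operatorname{diag}(Q)$. A matrix is *stable* if its spectral radius is below one. "With high probability" means with probability tending to one.

## II. System Model

In this section, we describe one block of one communication round of [1].

### A. Uplink Transmission

Device $k\in\{1,\dots,K\}$, where $K\ge2$, holds a sparsified gradient $g_k\in\mathbb R^N$. Its support $\mathcal S_k$ has size $S\ge2$. The devices that selected coordinate $n$ form the set $J_n=\{k:n\in\mathcal S_k\}$. Device $k$ sends $x_k=Ag_k$, where $A=[a_1,\dots,a_N]\in\mathbb R^{M\times N}$ and $M\le N$. We assume that every $M$ columns of $A$ are linearly independent, and that

$$\omega=S/M<1/2 .$$

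We put $\gamma=\omega/(1-\omega)$. Let $A_k$ consist of the columns indexed by $\mathcal S_k$, let $\Pi_k$ be the orthogonal projection onto their span, and let $\Pi=\bigoplus_k\Pi_k$.

The PS has $U\ge K$ antennas and receives

$$Y=H[x_1,\dots,x_K]^{\sf T}+\sigma Z .$$

The known matrix $H\in\mathbb R^{U\times K}$ includes the transmit powers and has full column rank. Put $\Sigma=(H^{\sf T}H)^{-1}$. The columns of $Y^{\sf T}H\Sigma$ stack into the zero-forcing output $x^{\rm zf}=x+\sigma z$. The PS wants $g_{\rm avg}=\sum_k\rho_kg_k$, where $\rho_k>0$, and estimates it by $\hat g_{\rm avg}=\sum_k\rho_k\hat g_k$. High SNR means $\sigma\to0$ with everything else, including $Z$, fixed.

### B. Turbo Receiver

We measure variances in units of $\sigma^2$.

**Module A:** Given prior means $p$ and variances $v$, put $V=\operatorname{diag}(v)$ and $\Psi=(V+\Sigma)^{-1}$. The extrinsic outputs of the linear minimum-mean-square-error (MMSE) detector in [1] can be written as

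$$r=x^{\rm zf}+C(v)(p-x^{\rm zf}),\qquad \nu_k(v)=\frac1{\Psi_{kk}}-v_k, \tag{1}$$

where $C(v)=I-\operatorname{diag}(\Psi)^{-1}\Psi$.

**Module B:** This module models $r_k$ as $Ag_k+\mathcal N(0,\sigma^2\nu_kI)$. Its prior has independent entries, each equal to zero with a probability in $(0,1)$ and otherwise drawn from a finite Gaussian mixture density $f_k$. It computes the posterior mean $\hat g_k$ and the ratio $\hat\omega_k=\operatorname{tr}\operatorname{Cov}(Ag_k\mid r_k)/(M\sigma^2\nu_k)$. It returns

$$p_k^{\rm ext}=\frac{A\hat g_k-\hat\omega_kr_k}{1-\hat\omega_k},\qquad v_k^{\rm ext}=\frac{\hat\omega_k\nu_k}{1-\hat\omega_k}. \tag{2}$$

The next iteration uses $p\leftarrow(1-\theta)p+\theta p^{\rm ext}$ and $v\leftarrow v^{\rm ext}$. Here $\theta\in(0,1]$ is a damping factor, and [1] has $\theta=1$. The first iteration is undamped. It starts from $p=0$ and $\sigma^2V=V_0$, where $V_0$ is a fixed positive diagonal matrix.

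**Remark 1 (Scope):** We make two idealizations. Module B is the exact MMSE estimator for a fixed prior, which is how it is modeled in the proof of [1, Theorem 1]. Variances are averaged over the block in both directions, whereas [1] averages them in one direction. We do not analyze the prior learning or the truncated inner iterations of the implementation in [1].

## III. The Receiver at High SNR

In this section, we identify the linear iteration that governs the receiver. We begin with the variances.

**Lemma 1.** *The map $v\mapsto\gamma\nu(v)$ has a unique positive fixed point $v_*$. It attracts every positive vector, has a stable Jacobian, and depends analytically on $\Sigma$. The matrix*

$$Q=V_*^{1/2}(V_*+\Sigma)^{-1}V_*^{1/2} \tag{3}$$

*satisfies $0\prec Q\prec I$ and $Q_{kk}=\omega$. It does not change when the columns of $H$ are multiplied by positive numbers.*

*Proof:* See Appendix A. ∎

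We write $q_{\max}=\lambda_{\max}(Q)$. The next lemma shows that Module B becomes a projection.

**Lemma 2.** *Let $r_k=Ag_k+\sigma\zeta$. Let $g_k$ range over a compact set of vectors with support exactly $\mathcal S_k$, and let $(\zeta,\nu_k)$ range over a compact subset of $\mathbb R^M\times(0,\infty)$. Then, uniformly as $\sigma\to0$,*

$$\frac{A(\hat g_k-g_k)}\sigma\to\Pi_k\zeta,\qquad\hat\omega_k\to\omega,$$

*together with their first derivatives in $(\zeta,\nu_k)$. Moreover, $(\hat g_k-g_k)/\sigma\to A_k^\dagger\zeta$, padded with zeros, and*

$$\frac{a_n^{\sf T}(A\hat g_k-r_k)}{\sigma^2\nu_k}\to\frac{f_k'(g_{kn})}{f_k(g_{kn})},\qquad n\in\mathcal S_k. \tag{4}$$

*Proof:* See Appendix B. ∎

By Lemma 2, Module B multiplies errors by $B=(\Pi-\omega I)/(1-\omega)$. By Lemma 1, $C(v_*)=V_*^{1/2}(I-Q/\omega)V_*^{-1/2}$. Since $V_*$ commutes with $\Pi$, the linearized iteration is similar to

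$$T_\theta=(1-\theta)I+\theta T,\qquad T=\frac{(\Pi-\omega I)(\omega I-Q)}{\omega(1-\omega)}. \tag{5}$$

## IV. Convergence Analysis

In this section, we characterize the stability of (5) and then evaluate the characterization.

### A. Exact Criterion

Define the symmetric matrices

$$\Theta_\theta=(2\omega I-\theta Q)\big((2-2\omega-\theta)I+\theta Q\big)^{-1},\qquad \Gamma_\theta=\big[(\Theta_\theta)_{kl}\,A_k^{\sf T}A_l\big]_{k,l=1}^K . \tag{6}$$

**Theorem 1.** *Every eigenvalue of $T$ either lies in the open unit disc or is real and at most $-1$. The matrix $T_\theta$ is stable if and only if $\Gamma_\theta\succ0$. If $\lambda_{\min}(\Gamma_\theta)<0$, then $T_\theta$ has a real eigenvalue below $-1$.*

*Proof:* See Appendix C. ∎

Theorem 1 plays the role of the classical positive-definiteness test for Jacobi iteration [11]. Here, however, $T$ is a product of two indefinite matrices and can have complex eigenvalues. The proof uses only that $\Pi$ is an orthogonal projection, that $0\prec Q\prec I$, and that $\omega$ is the same for all devices. The last property comes from top-$S$ sparsification.

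Let $\hat g^{\rm LS}$ be the joint least-squares estimate from $Y$ when all supports are known.

**Theorem 2.** *For small $\sigma$, the receiver (1)–(2) has a fixed point at which $\hat g=\hat g^{\rm LS}+o(\sigma)$. For all sufficiently small $\sigma$, the following statements hold.*

1. *If $\Gamma_\theta\succ0$, the receiver converges geometrically to this point from its initialization.*
2. *If $\lambda_{\min}(\Gamma_\theta)<0$, the Jacobian at this point has an eigenvalue of modulus greater than one.*

*Proof:* See Appendix D. ∎

Thus a stable loop attains the oracle estimate to first order. By Lemma 1, the criterion does not depend on the transmit powers, so power control cannot repair an unstable loop.

### B. Effect of a Common Coordinate

**Corollary 1.** *If $\theta q_{\max}<2\omega$, then $T_\theta$ is stable for every $A$ and all supports. If some coordinate is selected by all devices, this condition is also necessary.*

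*Proof:* The condition gives $\Theta_\theta\succ0$ and hence $\Gamma_\theta\succ0$. If $n$ is common to all supports and $Qu=q_{\max}u$, then $u\otimes a_n$ is an eigenvector of $T_\theta$ with eigenvalue $1-\theta q_{\max}/\omega$. ∎

Local instability alone would leave two possibilities open. The initialization might avoid the unstable mode, or the nonlinearity might stop its growth at the noise level. The next theorem rules out both when the common coordinates are the only source of instability. Let $\mathcal A$ be the span of the columns $a_n$ with $n\in\bigcap_k\mathcal S_k$. Both $\mathbb R^K\otimes\mathcal A$ and $\mathbb R^K\otimes\mathcal A^\perp$ are invariant under $T$.

**Theorem 3.** *Let $\theta=1$. Fix $Z$, $V_0$, the priors, the weights, and supports that have a common coordinate. The following holds for almost every $(A,H,g)$ such that $q_{\max}>2\omega$ and $T$ is stable on $\mathbb R^K\otimes\mathcal A^\perp$. There are $c,c'>0$ such that, for all sufficiently small $\sigma$, the estimates after iterations $1$ and $i$ satisfy*

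$$\|\hat g^{(1)}_{\rm avg}-g_{\rm avg}\|\le c'\sigma,\qquad \|\hat g^{(i)}_{\rm avg}-g_{\rm avg}\|\ge c\quad\text{for some } i\le c'\log(1/\sigma).$$

*Proof:* See Appendix E. ∎

The hypothesis on $\mathcal A^\perp$ holds, for example, whenever all supports coincide. In that case $T$ acts there as $(Q-\omega I)/(1-\omega)$.

### C. Gaussian Measurement Matrices

As in [1], let $A$ have independent $\mathcal N(0,1/M)$ entries, drawn independently of the supports. We fix $K$, $H$, $\omega$, and $\theta$, and let $M\to\infty$.

Let $\lambda_*$ be the supremum of all $\lambda$ for which there are symmetric $K\times K$ matrices $R$ and $F\succeq0$ satisfying

$$(w+y)^{\sf T}\Theta_\theta(w+y)\ge w^{\sf T}Rw-y^{\sf T}Fy, \tag{7}$$

$$\sum_nu_n^{\sf T}(R-\lambda I)u_n\ge\frac1M\Big(\sum_nu_n\Big)^{\sf T}F\Big(\sum_nu_n\Big), \tag{8}$$

for all $w,y\in\mathbb R^K$ and all $u_n\in\mathbb R^K$ supported on $J_n$. By convexity, it suffices to impose (8) with $u_n=u_{n'}$ whenever $J_n=J_{n'}$. Hence $\lambda_*$ is the value of a semidefinite program whose size is bounded in terms of $K$.

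**Theorem 4.** *For every sequence of supports, $\lambda_{\min}(\Gamma_\theta)-\lambda_*\to0$ in probability.*

*Proof:* See Appendix F. ∎

This formula is in the spirit of Lehner's formula for free operators [12], and its proof uses the spectral comparison theorem of [13]. When few coordinates are shared, the sign of $\lambda_*$ has a simple description.

**Corollary 2.** *Suppose that only $o(M)$ coordinates are selected by more than one device, and that the family of distinct sets $J_n$ is fixed. Let $q^\sharp$ be the maximum of $\lambda_{\max}(Q_{J_n})$ over nonempty $J_n$. With high probability, $\Gamma_\theta\succ0$ if $\theta q^\sharp<2\omega$, and $\lambda_{\min}(\Gamma_\theta)<0$ if $\theta q^\sharp>2\omega$.*

*Proof:* See Appendix G. ∎

In this regime the worst single coordinate decides stability, however long the block is.

### D. Gaussian Channels

We now evaluate the conditions of Corollaries 1 and 2 for $\theta=1$.

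**Theorem 5.** *Let $H$ have independent standard Gaussian entries, and let $K/U\to\beta\in(0,1)$ as $U\to\infty$. Put $\bar v=\omega/((1-\omega)(1-\beta\omega))$. Then, in probability,*

$$q_{\max}\to\frac{\bar v(1+\sqrt\beta)^2}{1+\bar v(1+\sqrt\beta)^2}.$$

*This limit is below $2\omega$ if and only if*

$$\beta<\beta_*=\bigg(\frac{\sqrt2-1}{1-\sqrt2\,\omega}\bigg)^2. \tag{9}$$

*Further, let $J$ be a deterministic set of devices with $|J|/U\to\tau\in(0,\beta]$, and put*

$$\tau_*=\max_{0<x<1/(1-2\omega)}\big(1-(1-2\omega)x\big)\Big[(1+2\omega x)\Big(\frac{2\omega}{\bar v}-\frac1x\Big)+2\beta\omega\Big]. \tag{10}$$

*With high probability, $\lambda_{\max}(Q_J)<2\omega$ if $\tau<\tau_*$, and $\lambda_{\max}(Q_J)>2\omega$ if $\tau>\tau_*$.*

*Proof:* See Appendix H. ∎

The threshold (9) increases with $S/M$. Adding channel uses or sending sparser gradients can therefore make a stable receiver unstable. The reason is that Module B then reports smaller variances, so Module A cancels interference more aggressively.

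## V. Stabilizing the Receiver

In this section, we give one remedy at the PS and one at the devices.

**Damping:** The PS can compute $Q$ from $H$ by the recursion in Lemma 1. By Corollary 1, the damping factors in $(0,1]$ that work for all supports are exactly those below $2\omega/q_{\max}$. This range contains the channel-independent range $\theta<2\omega$ given by [10, Theorem 3.3].

**Scrambling:** Let $d_1,\dots,d_K\in\{\pm1\}^M$ be pairwise orthogonal, such as rows of a Hadamard matrix. Device $k$ uses $\operatorname{diag}(d_k)A$ in place of $A$, and so does its copy of Module B. This costs no power or bandwidth, and only one matrix is stored. Theorems 1 and 2 apply with $A_k$ replaced by $\operatorname{diag}(d_k)A_k$, because their proofs do not require equal matrices.

**Theorem 6.** *In the setting of Sec. IV-C with scrambling, there is $c=c(Q,\theta)>0$ such that, for every sequence of supports, $\Gamma_\theta\succeq cI$ with high probability. In particular, this holds for $\theta=1$ and every $H$ of full column rank.*

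*Proof:* See Appendix G. ∎

## VI. Numerical Examples

In this section, we evaluate Theorem 5 at the load $\beta=1/2$ used in [1], where $K=32$ and $U=64$. The entries of Table I are values of the limiting formulas, not simulations. A sparsification ratio of $4\%$ with compression ratios $3$ and $5$, as in [1], gives $\omega\approx0.12$ and $\omega\approx0.20$.

**Table I. Limiting values for $\beta=1/2$.**

| $\omega$ | Load threshold $\beta_*$ | Overlap threshold $\tau_*$ | Growth factor $q_{\max}/\omega-1$ | Damping limit $2\omega/q_{\max}$ | Damping limit from [10] |
|---|---|---|---|---|---|
| 0.05 | 0.199 | 0.198 | 1.72 | 0.74 | 0.10 |
| 0.12 | 0.249 | 0.248 | 1.48 | 0.81 | 0.24 |
| 0.20 | 0.334 | 0.330 | 1.24 | 0.89 | 0.40 |

In every row the load exceeds $\beta_*$, so one common coordinate makes the undamped loop unstable. For $\omega=0.20$ and otherwise disjoint supports, a coordinate selected by about two thirds of the devices is already enough. These findings do not contradict the experiments of [1], which use few turbo iterations at finite SNR.

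## VII. Conclusion

We have characterized the high-SNR stability of turbo gradient reconstruction with a common measurement matrix. Overlapping supports can make further iterations harmful. Damping by a computable factor prevents this, and so does orthogonal sign scrambling. An exact criterion at finite SNR, or for unequal sparsity levels, remains open.

## Appendix A: Proof of Lemma 1

The argument is a contraction of the kind used for interference functions [17]. Since $1/\Psi_{kk}=\min\{c^{\sf T}(V+\Sigma)c:c_k=1\}$, we have

$$\nu_k(v)=\min_{c:\,c_k=1}\Big(c^{\sf T}\Sigma c+\sum_{j\ne k}v_jc_j^2\Big)\le\Sigma_{kk}.$$

All partial derivatives are nonnegative. At the minimizer $c$,

$$\sum_j\frac{\partial\log\nu_k}{\partial\log v_j}=1-\frac{c^{\sf T}\Sigma c}{\nu_k}\le1-\frac{\lambda_{\min}(\Sigma)}{\lambda_{\max}(\Sigma)}. \tag{11}$$

Thus the map is a contraction in the maximum norm of $\log v$. This proves existence, uniqueness, attraction, and stability. The implicit function theorem gives analyticity.

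The fixed-point equation is equivalent to $v_k\Psi_{kk}=\omega$, that is, $Q_{kk}=\omega$. The identity $Q=(I+V_*^{-1/2}\Sigma V_*^{-1/2})^{-1}$ gives $0\prec Q\prec I$. For a positive diagonal $D$, replacing $(\Sigma,V_*)$ by $(D\Sigma D,DV_*D)$ preserves this matrix. Uniqueness then gives the last claim.

## Appendix B: Proof of Lemma 2

We omit the index $k$. Let $m$ be $\sigma^{M-S}$ times the density of $r$ under the model of Module B, evaluated at $Ag+\sigma\zeta$. Differentiating the Gaussian kernel gives

$$\frac{A\hat g-r}\sigma=\nu\nabla_\zeta\log m,\qquad \hat\omega=1+\frac\nu M\Delta_\zeta\log m. \tag{12}$$

Write $m=\sum_{\mathcal T}\pi_{\mathcal T}m_{\mathcal T}$, where $\pi_{\mathcal T}>0$ is the prior probability of the support $\mathcal T$. There are three cases.

(i) If $\mathcal T\supseteq\mathcal S$ and $|\mathcal T|\le S+1$, a change of variables gives

$$m_{\mathcal T}=\sigma^{|\mathcal T|-S}\int_{\mathbb R^{\mathcal T}}\mathcal N(\zeta;A_{\mathcal T}u,\nu I)\prod_{n\in\mathcal T}f(g_n+\sigma u_n)\,du. \tag{13}$$

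The column submatrix $A_{\mathcal T}$ is injective, and $f$ has bounded derivatives. Hence the integral converges uniformly, with its derivatives in $(\zeta,\nu,g_{\mathcal S})$.

(ii) If $\mathcal T\not\supseteq\mathcal S$ and $|\mathcal T|\le S+1$, then $|\mathcal T\cup\mathcal S|\le M$. So $Ag$ stays a positive distance from the range of $A_{\mathcal T}$. Therefore $m_{\mathcal T}$ and its derivatives are exponentially small.

(iii) If $|\mathcal T|\ge S+2$, then $\sigma^Sm_{\mathcal T}$ is a finite mixture of Gaussian densities in $\zeta$. Each covariance is at least $\nu I$ and has at least $S+2$ eigenvalues of order $\sigma^{-2}$. Hence $m_{\mathcal T}$ and its derivatives in $(\zeta,\nu)$ are $O(\sigma^2)$.

It follows that, with all derivatives in $(\zeta,\nu)$,

$$m\to c\,\nu^{-(M-S)/2}\exp\Big(-\frac{\|(I-\Pi)\zeta\|^2}{2\nu}\Big)\prod_{n\in\mathcal S}f(g_n),\qquad c>0.$$

With (12), this proves the first two limits.

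To obtain the limit of $(\hat g-g)/\sigma$, insert the factor $u$ into (13). Cases (ii) and (iii) contribute $O(\sigma)$, because their posterior weights are $O(\sigma^2)$ and their conditional means are bounded.

Finally, the left side of (4) equals $\partial_{g_n}\log m$. Since $\partial_{g_n}=\sigma^{-1}a_n^{\sf T}\nabla_\zeta$, cases (ii) and (iii) again contribute $O(\sigma)$. Differentiating (13) gives (4).

## Appendix C: Proof of Theorem 1

*Location of the eigenvalues.* The identity $(\Pi-\omega I)(\Pi-(1-\omega)I)=\omega(1-\omega)I$ shows that $Te=\mu e$ is equivalent to

$$Qe=\alpha_1e_1+\alpha_0e_0,\qquad \alpha_1=\omega(1-\mu),\quad\alpha_0=\omega+(1-\omega)\mu, \tag{14}$$

where $e_1=\Pi e$ and $e_0=e-e_1$. Take $\|e\|=1$. Since $Q\succ Q^2$,

$$\alpha_1\|e_1\|^2+\alpha_0\|e_0\|^2=e^*Qe>|\alpha_1|^2\|e_1\|^2+|\alpha_0|^2\|e_0\|^2. \tag{15}$$

Suppose that $\mu$ is not real. The imaginary part of $e^*Qe$ vanishes, which forces $\|e_1\|^2=1-\omega$ and $\|e_0\|^2=\omega$. Then (15) becomes $\omega>\omega^2+\omega(1-\omega)|\mu|^2$, so $|\mu|<1$. If $\mu\ge1$ is real, then $\alpha_1\le0$ and $\alpha_0\ge1$, which contradicts (15). This proves the first claim.

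Consequently, $T_\theta$ fails to be stable exactly when $T$ has an eigenvalue $1-2/t$ with $t\in(0,\theta]$.

*Reduction to a symmetric matrix.* Put $D_t=(2-2\omega-t)I+tQ\succ0$, so that $I+\Theta_t=(2-t)D_t^{-1}$. For $\mu=1-2/t$, equation (14) reads $D_te=(2-t)\Pi e$, or $e=(I+\Theta_t)\Pi e$. A nonzero solution exists exactly when $\Pi\Theta_te_1=0$ for some nonzero $e_1$ in the range of $\Pi$. This is equivalent to the singularity of $\Gamma_t$.

*Monotonicity.* For $q\in(0,1)$ and $t\in[0,1]$,

$$\frac{d}{dt}\,\frac{(2-2\omega-t)(2\omega-tq)}{2-2\omega-t+tq}=-\frac{q\,[4(1-\omega)(1-t)+t^2(1-q)]}{(2-2\omega-t+tq)^2}\le0 .$$

Hence $(2-2\omega-t)\Gamma_t$ is nonincreasing in the semidefinite order. It is positive definite at $t=0$.

If $\Gamma_\theta\succ0$, then no $\Gamma_t$ with $t\le\theta$ is singular, so $T_\theta$ is stable. Otherwise, continuity gives a singular $\Gamma_t$ with $0<t\le\theta$, and we can take $t<\theta$ when $\lambda_{\min}(\Gamma_\theta)<0$. The corresponding eigenvalue of $T_\theta$ is $1-2\theta/t$.

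## Appendix D: Proof of Theorem 2

Write $p=x+\sigma\xi$, and let $\Phi_\sigma$ denote one iteration on the state $(\xi,v)$. By Lemma 2, $\Phi_\sigma$ is defined on any given compact set when $\sigma$ is small. It converges there in $C^1$ to

$$\Phi_0(\xi,v)=\big((1-\theta)\xi+\theta B\zeta,\ \gamma\nu(v)\big),\qquad\zeta=z+C(v)(\xi-z).$$

Since $1$ is not an eigenvalue of $T$, this map has a unique fixed point $(\xi_*,v_*)$. Its Jacobian there is block triangular. One diagonal block is similar to $T_\theta$, and the other is stable by Lemma 1. The fixed point therefore persists for small $\sigma$, and the Jacobians converge. Theorem 1 now gives statement 2.

At the fixed point of $\Phi_0$, put $y=\gamma V_*^{-1}(I-\Pi)\zeta\in\ker\Pi$. The equation $\xi_*=B\zeta$ gives $\xi_*=\Pi\zeta-V_*y$ and $\zeta-\xi_*=V_*y/\omega$. Module A gives $\zeta-\xi_*=V_*\Psi(z-\xi_*)/\omega$. Hence $z-\xi_*=(V_*+\Sigma)y$, and so

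$$\Pi\Sigma^{-1}(z-\Pi\zeta)=\Pi y=0 .$$

These are the normal equations of joint least squares. Lemma 2 then yields $\hat g=\hat g^{\rm LS}+o(\sigma)$.

Now let $T_\theta$ be stable. Expanding (1) at $V=V_0/\sigma^2$ shows that the first iteration has

$$r-x^{\rm zf}=-\sigma^2\Sigma^{\rm off}V_0^{-1}x+O(\sigma^3),\qquad \nu_k=\Sigma_{kk}+O(\sigma^2). \tag{16}$$

The state after this iteration therefore has a limit as $\sigma\to0$. The $\Phi_0$-orbit of that limit converges to $(\xi_*,v_*)$. Indeed, $v\to v_*$, and $\xi$ obeys an affine recursion whose coefficients converge, with a stable limiting matrix.

In a suitable norm, $\Phi_0$ is a contraction on a small ball around the fixed point. For small $\sigma$, the map $\Phi_\sigma$ is also a contraction of this ball into itself. Its orbit enters the ball after a number of iterations that does not depend on $\sigma$. This proves statement 1.

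## Appendix E: Proof of Theorem 3

The bound for the first iteration follows from (16) and Lemma 2.

*Step 1: Generic channels.* Put $\bar\nu^{(1)}=(\Sigma_{kk})_k$, $\bar\nu^{(i+1)}=\nu(\gamma\bar\nu^{(i)})$, and $C_i=C(\gamma\bar\nu^{(i)})$. Then $C_i\to C(v_*)$.

The determinants of $\Sigma^{\rm off}$ and of each $C_i$ are rational functions of $\Sigma$. They are nonzero at $\Sigma=I+\mathbf 1\mathbf 1^{\sf T}$, where all these matrices are nonzero multiples of $\mathbf 1\mathbf 1^{\sf T}-I$.

With $b=V_*^{1/2}\rho$, the function $\det[b,Qb,\dots,Q^{K-1}b]$ is analytic in $\Sigma$. It is not identically zero. To see this, choose $0\prec Q\prec I$ with diagonal $\omega$ and distinct eigenvalues, choose a generic positive diagonal $V_*$, and set $\Sigma=V_*^{1/2}(Q^{-1}-I)V_*^{1/2}$.

Thus, for almost every $H$, the matrices $\Sigma^{\rm off}$ and $C_i$ are invertible, $q_{\max}$ is simple, and its unit eigenvector $u$ satisfies $b^{\sf T}u\ne0$.

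*Step 2: Splitting the recursion.* Let $A_0$ consist of the common columns, and let $\Pi_0$ project each device block onto $\mathcal A$. Define

$$\delta=\Pi_0(r-x^{\rm zf}),\qquad\zeta=(I-\Pi_0)(r-x)/\sigma .$$

Then $r_k=Ag_k'+\sigma(\Pi_0z_k+\zeta_k)$, where $g'_k=g_k+A_0^\dagger\delta_k$ with zero padding. Choose $c_0>0$ so that $\|\delta\|\le c_0$ keeps each $g'_k$ in a compact set of vectors with support $\mathcal S_k$.

While $\|\delta\|\le c_0$ and $(\zeta,\nu)$ stays in a compact set, Lemma 2 applies uniformly. With $z_\perp=(I-\Pi_0)z$, one iteration gives

$$\nu^+=\nu(\gamma\nu)+o(1),\qquad \zeta^+=z_\perp+C(\gamma\nu)(B\zeta-z_\perp)+o(1), \tag{17}$$

$$\delta^+=\big(C(\gamma\nu)+o(1)\big)\Big(\delta+\frac{\sigma^2}{1-\omega}\operatorname{diag}(\nu)s(g')+o(\sigma^2)\Big). \tag{18}$$

Here $s_k(g')\in\mathcal A$ is defined by $a_n^{\sf T}s_k(g')=f_k'(g'_{kn})/f_k(g'_{kn})$ for the common coordinates $n$.

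By the hypothesis on $\mathcal A^\perp$, recursion (17) without its error terms converges to a fixed point with a stable Jacobian. As in Appendix D, this point has arbitrarily small neighborhoods that (17) cannot leave when $\sigma$ is small and $\|\delta\|\le c_0$.

*Step 3: The first iterations.* For each fixed $i$, equations (16)–(18) give $\delta^{(i)}/\sigma^2\to d^{(i)}$. With $N_i=\operatorname{diag}(\bar\nu^{(i)})$ and $s=s(g)$,

$$d^{(1)}=-\Sigma^{\rm off}V_0^{-1}\Pi_0x,\qquad d^{(i+1)}=C_i\big(d^{(i)}+(1+\gamma)N_is\big).$$

Equation (1) gives $C_i(\gamma N_i+\Sigma)=\Sigma-N_{i+1}$. Therefore $e^{(i)}=d^{(i)}+(N_i-\Sigma)s$ satisfies

$$e^{(i+1)}=C_ie^{(i)},\qquad e^{(1)}=-\Sigma^{\rm off}\big(s+V_0^{-1}\Pi_0x\big). \tag{19}$$

*Step 4: The unstable mode is excited.* The matrix $I-Q/\omega$ has the eigenvalue $-\Lambda$, where $\Lambda=q_{\max}/\omega-1>1$. Its other eigenvalues have modulus at most some $\Lambda'<\Lambda$. Decompose a vector as $u\otimes y+w$ with $(u^{\sf T}\otimes I)w=0$. Any matrix within $\epsilon$ of $I-Q/\omega$ maps it to a vector satisfying

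$$\big|\|y^+\|-\Lambda\|y\|\big|\le\epsilon(\|y\|+\|w\|),\qquad\|w^+\|\le\Lambda'\|w\|+\epsilon(\|y\|+\|w\|). \tag{20}$$

For each $\eta>0$ and small enough $\epsilon$, the cone $\|w\|\le\eta\|y\|$ is therefore preserved. Inside it, $\|y\|$ grows by a factor between $(1+\Lambda)/2$ and $2\Lambda$. Along a sequence of matrices with $\epsilon\to0$, the ratio $\|w\|/\|y\|$ tends to zero.

Apply this to the matrices $V_*^{-1/2}C_iV_*^{1/2}$ from a late index onward, starting from the identity viewed as an element of $\mathbb R^K\otimes\mathbb R^K$. The earlier factors are invertible. Hence $P_i=V_*^{-1/2}C_i\cdots C_1$ satisfies $\|P_i\|\to\infty$, and $P_i/\|P_i\|\to u\varphi^{\sf T}$ along a subsequence. The unit vector $\varphi$ depends only on $H$ and $\omega$.

Put $\psi=\Sigma^{\rm off}\varphi\ne0$ and take a common coordinate $n$. By (19),

$$(\varphi\otimes a_n)^{\sf T}e^{(1)}=-\sum_k\psi_k\Big(\frac{f_k'(g_{kn})}{f_k(g_{kn})}+\frac{a_n^{\sf T}Ag_k}{(V_0)_{kk}}\Big).$$

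Choose $k$ with $\psi_k\ne0$, and choose $n'\in\mathcal S_k\setminus\{n\}$. If $a_n^{\sf T}a_{n'}\neq0$, this expression is a nonconstant affine function of $g_{kn'}$. So it is nonzero for almost every $(A,g)$. Since $d^{(i)}-e^{(i)}$ is bounded, along a subsequence $V_*^{-1/2}d^{(i)}$ has $\|y\|\to\infty$ and $\|w\|/\|y\|\to0$.

*Step 5: Growth to constant size.* Fix $\eta<|b^{\sf T}u|/(2\|b\|)$. By Steps 2–4, we can choose an iteration $i_1$, independent of $\sigma$, with three properties for small $\sigma$:

- $V_*^{-1/2}\delta^{(i_1)}=u\otimes y+w$ lies in the cone.
- $\|y\|/\sigma^2$ exceeds any prescribed constant.
- $(\zeta,\nu)$ lies in any prescribed invariant neighborhood from Step 2.

The second property lets us absorb the $O(\sigma^2)$ term of (18) into the error terms of (20). Thus the cone is preserved and $\|y\|$ grows geometrically as long as $\|\delta\|\le c_0$.

Choose $c_1>0$ so that, inside the cone, $\|y\|\le2\Lambda c_1$ implies $\|\delta\|\le c_0$. After $O(\log(1/\sigma))$ iterations, $\|y\|\in[c_1,2\Lambda c_1]$. At that iteration,

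$$\Big\|\sum_k\rho_k\delta_k\Big\|\ge(|b^{\sf T}u|-\eta\|b\|)\|y\|\ge|b^{\sf T}u|\,c_1/2 .$$

Lemma 2 gives $\hat g_{\rm avg}-g_{\rm avg}=A_0^\dagger\sum_k\rho_k\delta_k+O(\sigma)$. Since $A_0^\dagger$ is injective on $\mathcal A$, this completes the proof.

## Appendix F: Proof of Theorem 4

We use two known results. Let $X=X_0+\sum_i\chi_iX_i$ be a symmetric $d\times d$ matrix with independent standard Gaussian $\chi_i$. Let $X_{\rm free}$ be obtained by replacing the $\chi_i$ with free standard semicircular operators.

- By [13, Theorem 2.2], with probability at least $1-e^{-t^2}$, the Hausdorff distance between the two spectra is $O(\sqrt{\kappa_1\kappa_2}(\log d)^{3/4}+\kappa_2t)$. Here $\kappa_1^2=\|\sum_iX_i^2\|$, and $\kappa_2^2$ is the norm of the covariance matrix of the entries.
- If $X_{\rm free}$ is invertible, the entrywise expectation $\mathcal G$ of its inverse satisfies $(X_0-\sum_iX_i\mathcal GX_i)\mathcal G=I$. This is the matrix Dyson equation [14], continued to a real point outside the spectrum.

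Write $\Theta=\Theta_\theta$ and $\Gamma=L^{\sf T}\Theta L$, where $L=\bigoplus_kA_k$. Define $L_{\rm free}$ by replacing $A_{mn}$ with $(\ell_{mn}+\ell_{mn}^*)/\sqrt M$. The $\ell_{mn}$ are the creation operators on full Fock space, which are isometries with mutually orthogonal ranges. Put $\Gamma_{\rm free}=L_{\rm free}^*\Theta L_{\rm free}$, and let $\lambda_{\rm f}$ be the bottom of its spectrum.

We have $\|L_{\rm free}\|\le2$, and $\|L\|\le2$ with high probability. In Steps 1 and 3 we may assume that $\Theta$ is invertible. Indeed, replacing it by $\Theta-\epsilon I$ moves both lower edges by at most $4\epsilon$ and only strengthens (7).

*Step 1: $\lambda_{\min}(\Gamma)-\lambda_{\rm f}\to0$.* Consider

$$X(t)=\begin{bmatrix}-tI&L^{\sf T}\\L&-\Theta^{-1}\end{bmatrix}.$$

Here $d\le2KM$, $\kappa_1=1$, and $\kappa_2^2\le2K/M$. So the Hausdorff distance between the spectra of $X(t)$ and $X_{\rm free}(t)$ tends to zero in probability. Both spectra are Lipschitz in $t$, so this holds uniformly for $|t|\le4\|\Theta\|$.

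The Schur complement of the lower block is $\Gamma-tI$. Thus $X(t)$ is singular exactly when $t\in\operatorname{sp}\Gamma$. Otherwise, block inversion gives

$$\|X(t)^{-1}\|\le\|\Theta\|+\frac{(1+2\|\Theta\|)^2}{\operatorname{dist}(t,\operatorname{sp}\Gamma)} .$$

The same statements hold in the free model. Hence every point of $\operatorname{sp}\Gamma$ is within $o(1)$ of $\operatorname{sp}\Gamma_{\rm free}$, and conversely.

*Step 2: $\lambda_{\rm f}\ge\lambda_*$.* Let $(\lambda,R,F)$ be feasible. Inequalities (7) and (8) extend to Hilbert-space-valued vectors. Let $u=(u_n)$, where $u_n$ has entries in Fock space and is supported on $J_n$. The $m$th component of $L_{\rm free}u$ is $w_m+y_m$, where

$$w_m=M^{-1/2}\sum_n\ell_{mn}u_n,\qquad y_m=M^{-1/2}\sum_n\ell_{mn}^*u_n. \tag{21}$$

Orthogonality of the ranges gives $\sum_m\langle w_m,Rw_m\rangle=\sum_n\langle u_n,Ru_n\rangle$. Condition (8) implies $R_{J_n}\succeq\lambda I$. Using (8) and $\sum_m\ell_{mn}\ell_{mn}^*\preceq I$, we obtain

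$$\sum_m\langle y_m,Fy_m\rangle\le\sum_{m,n}\langle\ell^*_{mn}u_n,(R-\lambda I)\ell_{mn}^*u_n\rangle\le\sum_n\langle u_n,(R-\lambda I)u_n\rangle .$$

Summing (7) over $m$ now gives $\Gamma_{\rm free}\succeq\lambda I$.

*Step 3: $\lambda_*\ge\lambda_{\rm f}$.* Let $t<\lambda_{\rm f}$, and let $\mathcal G$ be the entrywise expectation of $X_{\rm free}(t)^{-1}$. The free model is invariant in distribution under sign changes of the columns of $A$ and under rotations of $\mathbb R^M$. Therefore

$$\mathcal G=\Big(\bigoplus_nG_n\Big)\oplus(-R\otimes I_M)$$

with real symmetric blocks. Each $G_n$ is a compression of $(\Gamma_{\rm free}-tI)^{-1}$, so it is positive definite. Pad $G_n$ with zeros outside $J_n$, and put $E=M^{-1}\sum_nG_n\succ0$. The Dyson equation becomes

$$R_{J_n}-tI=G_n^{-1},\qquad(\Theta^{-1}+E)R=I .$$

Take $F=E^{-1}$. The first equation and the Cauchy–Schwarz inequality give (8) with $\lambda=t$.

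By the second equation, $\Theta+F=\Theta(\Theta^{-1}+E)F$ is invertible for every $t<\lambda_{\rm f}$. As $t\to-\infty$, we have $E\to0$, so this matrix is eventually positive definite. By continuity, it is positive definite for every $t<\lambda_{\rm f}$. Consequently,

$$\min_y\big[(w+y)^{\sf T}\Theta(w+y)+y^{\sf T}Fy\big]=w^{\sf T}\big(\Theta-\Theta(\Theta+F)^{-1}\Theta\big)w=w^{\sf T}Rw . \tag{22}$$

This is (7). Hence every $t<\lambda_{\rm f}$ is feasible.

## Appendix G: Proofs of Corollary 2 and Theorem 6

Recall from Appendix C that $\Theta+I\succ0$. For $\phi$ near one, the minimization in (22) shows that (7) holds with $F=\phi I$ and

$$R_\phi=\phi I-\phi^2(\Theta+\phi I)^{-1}.$$

At $\phi=1$, we have $R_1=(2\omega I-\theta Q)/(2-\theta)$ and $dR_\phi/d\phi=R_1^2$. Since $Q_{kk}=\omega$ and $Q^2\prec Q$,

$$(R_1)_{kk}=\omega,\qquad(R_1^2)_{kk}=\omega^2+\frac{\theta^2}{(2-\theta)^2}\big((Q^2)_{kk}-\omega^2\big)<\omega . \tag{23}$$

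It follows that

$$(R_\phi)_{kk}>\omega\phi\quad\text{for all $k$, when $\phi$ is slightly below one.} \tag{24}$$

*Corollary 2, stable case.* If $\theta q^\sharp<2\omega$, then every $(R_1)_{J_n}$ is positive definite. Choose $\phi$ as in (24) and a small $\lambda>0$ such that $(R_\phi)_{J_n}\succ\lambda I$ and $(R_\phi)_{kk}-\lambda>\omega\phi$. With zero padding,

$$\frac1M\sum_n\big((R_\phi)_{J_n}-\lambda I\big)^{-1}\to\operatorname{diag}\Big(\frac{\omega}{(R_\phi)_{kk}-\lambda}\Big)\prec\phi^{-1}I .$$

By the Cauchy–Schwarz inequality, (8) holds for large $M$. Thus $\lambda_*\ge\lambda$, and Theorem 4 applies.

*Corollary 2, unstable case.* We show that $\limsup\lambda_*<0$. Otherwise, along a subsequence there are feasible triples $(\lambda,R,F)$ with $\lambda\to0$. Let $M\omega_k$ be the number of coordinates with $J_n=\{k\}$, so that $\omega_k\to\omega$. Restricting (8) to these coordinates gives

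$$F\preceq\operatorname{diag}\big((R_{kk}-\lambda)/\omega_k\big)\preceq\phi I,\qquad\phi:=\max_k\frac{R_{kk}-\lambda}{\omega_k}.$$

Taking $y=-R_1w$ in (7) gives $R\preceq R_1+(\phi-1)R_1^2$. At an index $k$ that attains the maximum,

$$(\phi-1)\big(\omega_k-(R_1^2)_{kk}\big)\le\omega-\omega_k-\lambda=o(1).$$

By (23), $\phi\le1+o(1)$, and so $R\preceq R_1+o(1)I$. Since $R_{J_n}\succeq\lambda I$, every $(R_1)_{J_n}$ is positive semidefinite. This contradicts $\theta q^\sharp>2\omega$.

*Theorem 6.* Scrambling does not change the bounds on $\kappa_1$, $\kappa_2$, or $\|L\|$, so Step 1 of Appendix F still applies. In (21), it multiplies the $k$th entries of $w_m$ and $y_m$ by $d_k[m]$. Orthogonality of the sign sequences gives

$$\sum_m\langle w_m,R_\phi w_m\rangle=\sum_n\langle u_n,\operatorname{diag}(R_\phi)u_n\rangle .$$

Each entry of $y_m$ is a sum of $S$ terms. Hence

$$\sum_m\|y_m\|^2\le\frac SM\sum_{m,n}\|\ell_{mn}^*u_n\|^2\le\omega\|u\|^2 .$$

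Summing (7) over $m$ gives $\lambda_{\rm f}\ge\min_k(R_\phi)_{kk}-\omega\phi$. This bound is positive by (24), and it depends on neither $M$ nor the supports.

## Appendix H: Proof of Theorem 5

By Lemma 1, we may take the entries of $H$ to have variance $1/U$. The extreme eigenvalues of $H^{\sf T}H$ then tend to $(1\pm\sqrt\beta)^2$.

Let $h_k$ be the columns of $H$. For a constant $c>0$,

$$\nu_k(c\mathbf 1)^{-1}=h_k^{\sf T}\Big(I+c\sum_{j\ne k}h_jh_j^{\sf T}\Big)^{-1}h_k .$$

By [15], $\nu_k(c\mathbf 1)$ tends to the positive solution of $\bar\nu=1+\beta c\bar\nu/(c+\bar\nu)$. Concentration of Gaussian quadratic forms makes this convergence uniform in $k$.

For $c=\bar v$, the solution is $\bar\nu=1/(1-\beta\omega)$, and $\gamma\bar\nu=\bar v$. The contraction factor in (11) stays bounded away from one. Hence $\max_k|v_{*k}-\bar v|\to0$, and

$$\|Q-\bar Q\|\to0,\qquad\bar Q=\bar vH^{\sf T}(I+\bar vHH^{\sf T})^{-1}H .$$

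This gives the limit of $q_{\max}$. The limit is below $2\omega$ exactly when

$$0<\frac{2\omega}{\bar v}-(1-2\omega)(1+\sqrt\beta)^2=2(1+\omega\sqrt\beta)^2-(1+\sqrt\beta)^2,$$

which is (9).

For $q\in(0,1)$, the inequality $\lambda_{\max}(\bar Q_J)<q$ is equivalent to

$$\lambda_{\max}\Big((1-q)\sum_{k\in J}h_kh_k^{\sf T}-q\sum_{k\notin J}h_kh_k^{\sf T}\Big)<\frac q{\bar v}.$$

The matrix on the left is a sample covariance matrix with signed weights. By [16, Propositions 2.2 and 2.8, Theorems 2.9 and 2.11], its largest eigenvalue converges in probability to

$$e(q)=\min_{0<x<1/(1-q)}\Big[\frac1x+\frac{\tau(1-q)}{1-(1-q)x}-\frac{(\beta-\tau)q}{1+qx}\Big].$$

The critical point in this interval is unique, because $x^2$ times the derivative is increasing.

The function $e$ is continuous. So $\lambda_{\max}(Q_J)$ is below or above $2\omega$ with high probability according as $e(2\omega)$ is below or above $2\omega/\bar v$. At $q=2\omega$, the coefficient of $\tau$ in the bracket is $1/[(1-(1-2\omega)x)(1+2\omega x)]$. Solving for $\tau$ gives (10).
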